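# Longest cycles and the integrality gap of the strong formulation for the graph partition problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chopra and Shim proved that the Chopra–Rao formulation of the graph partition problem, augmented by the generalized arc inequalities, is tight on a tree. We study its worst integrality gap on a given graph, over all non-negative edge weights and assignment costs. On a series-parallel graph whose longest cycle has length $\ell$, the gap is exactly $2-2/\ell$ whenever at least $\ell$ clusters are available. When the number of clusters is unrestricted, the gap is bounded away from 2 on an arbitrary class of graphs if and only if the class has bounded cycle length. In that setting we also show that a graph with $n\ge3$ nodes has gap $2-2/n$ if and only if its subtour elimination polytope is non-empty. Hence the series-parallel formula already fails on a planar graph of treewidth three.

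**Keywords**—integer programming; graph partition problem; extended graph formulation; integrality gap; series-parallel graph; circumference; randomized rounding

## 1 Introduction

Let $G=(V,E)$ be a simple graph and let $K=\{1,\dots,k\}$ with $k\ge2$. We view a partition of $V$ into $k$ labeled, possibly empty clusters as a coloring $f:V\to K$. Giving color $t$ to node $v$ costs $a_{vt}\ge0$. An edge $e$ costs $c_e\ge0$ if it is *cut*, that is, if its ends receive different colors. We seek a coloring of minimum cost. With $x_{vt}=1$ when $f(v)=t$, and $y_e=1$ when $e$ is not cut, the objective is

$$\sum_{v\in V}\sum_{t\in K}a_{vt}x_{vt}+\sum_{e\in E}c_e(1-y_e). \tag{1}$$

Let $P1(G,k)$ be the convex hull of these incidence vectors, studied by Chopra and Rao [5]. Chopra and Shim [6] introduced the relaxation $LQ1(G,k)$ given by

$$(x,y)\ge0,\qquad \sum_{t\in K}x_{vt}=1\quad\text{for } v\in V, \tag{2}$$

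$$x_{ut}+x_{wt}-y_{uw}\le1\quad\text{for } uw\in E,\ t\in K, \tag{3}$$

$$\sum_{t\in S}(x_{ut}-x_{wt})+y_{uw}\le1\quad\text{for } uw\in E,\ S\subseteq K. \tag{4}$$

The constraints (4) are the *generalized arc inequalities*. Chopra and Shim showed that $LQ1(G,k)$ is the projection of an *extended graph formulation*, which has a variable $z((u,t),(w,t'))$ for each edge and each pair of colors. They proved that both formulations are tight on a tree, and noted that a triangle already allows fractional extreme points.

This leaves open how much is lost on a graph with cycles, and which feature of the graph controls the loss. Let $\rho(G,k)$ be the least $\rho\ge1$ such that, for all $a,c\ge0$, the minimum of (1) over $P1(G,k)$ is at most $\rho$ times its minimum over $LQ1(G,k)$. Put $\rho(G)=\sup_k\rho(G,k)$. By [6], these are also the gaps of the extended graph formulation.

Bounds that ignore the graph are well known. Objective (1) is the uniform labeling problem of Kleinberg and Tardos [9]. They proved the upper bound 2 and gave an instance with gap $2-2/k$ on a complete graph. Chekuri, Khanna, Naor and Zosin [4] studied the relaxation with color-pair variables for general metric labeling. The associated rounding problem asks for a coupling of several random variables. Angel and Spinka [1] give couplings in which two variables at total variation distance $d$ disagree with probability at most $2d/(1+d)$. A coupling theorem of Li and Anantharam [10] implies $\rho(G,k)\le\min\{2,(k+1)/3\}$. For large $k$, these bounds do not keep the gap away from 2 even on the graphs $K_{2,m}$. We know of no earlier work relating the gap to the length of a longest cycle.

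Let $\ell(G)$ denote that length, the *circumference* of $G$, with the convention $\ell(G)=2$ for a forest. Our first result is that every series-parallel graph (a graph with no $K_4$ minor) satisfies

$$\rho(G,k)=2-\frac{2}{\ell(G)}\qquad\text{for all } k\ge\ell(G). \tag{5}$$

For example, the gap on $K_{2,m}$ is $3/2$ for all $m\ge2$ and $k\ge4$. We obtain (5) from a complete linear description of the edge-by-edge rounding factors between 1 and 2 that can be guaranteed on such a graph. Our second result is that, for any class of graphs, $\sup\rho(G)<2$ if and only if $\sup\ell(G)<\infty$.

Section 2 develops the rounding tools and a lower bound. Section 3 proves (5), and Section 4 treats arbitrary graphs of bounded circumference. Section 5 identifies the graphs whose gap is as large as their number of nodes permits, and shows that (5) does not extend to treewidth three.

## 2 Roundings and discounts

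Call $x$ a *fractional coloring* if each $x_v=(x_{vt})_{t\in K}$ is a probability vector. For any two nodes, adjacent or not, define

$$d_{uw}=\max_{S\subseteq K}\sum_{t\in S}(x_{ut}-x_{wt})=1-\sum_{t\in K}\min\{x_{ut},x_{wt}\}.$$

The inequalities (4) say exactly that $1-y_{uw}\ge d_{uw}$. The choice $y=1-d$ also satisfies (3), so $(x,1-d)\in LQ1(G,k)$.

A *rounding* of $x$ is a random coloring $f$ with $\Pr[f(v)=t]=x_{vt}$ for all $v$ and $t$. We write $p_{uw}=\Pr[f(u)\ne f(w)]$, so that $(x,1-p)\in P1(G,k)$. Both $d$ and $p$ satisfy the triangle inequality.

A vector $s\in[0,1]^E$ is a *discount* of $G$ if, for every $k$, every fractional coloring has a rounding with

$$p_e\le(2-s_e)\,d_e\qquad\text{for all } e\in E. \tag{6}$$

Since roundings can be mixed, the discounts form a convex set. Any non-negative vector below a discount is a discount. If the constant vector $\sigma$ is a discount, rounding an optimal point of $LQ1(G,k)$ shows that $\rho(G)\le2-\sigma$.

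**Lemma 1.** *Let $f_1$ and $f_2$ be random colorings of $V_1$ and $V_2$ that have the same distribution on $V_1\cap V_2$. Then some random coloring of $V_1\cup V_2$ is distributed as $f_i$ on $V_i$ for $i=1,2$. In particular, $s$ is a discount of $G$ if its restriction to every block is a discount of that block.*

*Proof.* Draw the colors on $V_1\cap V_2$, and extend them to each $V_i$ by the conditional distribution of $f_i$. For the second statement, order the blocks so that each meets the union of the earlier ones in at most one node. All roundings of $x$ have the same distribution at a single node. □

### 2.1 A rounding that loses nothing at one node

To apply Lemma 1 across two nodes, we must prescribe their joint distribution. This is what the variables of the extended graph formulation do. We use the classical maximal coupling

$$z^*((u,t),(w,t'))=\begin{cases}\min\{x_{ut},x_{wt}\}&\text{if } t=t',\\[2pt] (x_{ut}-x_{wt})^+\,(x_{wt'}-x_{ut'})^+/d_{uw}&\text{if } t\ne t',\end{cases} \tag{7}$$

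where the second line is 0 if $d_{uw}=0$. A rounding is *standard on $uw$* if $(f(u),f(w))$ has distribution (7). In that case $p_{uw}=d_{uw}$. The definition is symmetric in $u$ and $w$, which will be essential in Section 3.

**Lemma 2.** *For every fractional coloring and every node $r$, there is a rounding that is standard on $rv$ for all $v\ne r$ and has $p_{uw}\le2d_{uw}$ for all pairs $u,w$.*

The proof uses the first-point rule of [9] (Coupling I in [1]), with a different sequence of points.

*Proof.* Give $\Omega=K\times[0,1)$ the product of counting measure and length, denoted $|\cdot|$. The *color* of a point is its first coordinate. Let

$$A_v=\{(t,\theta)\in\Omega:\theta<x_{vt}\}.$$

Then $|A_v|=1$ and $|A_u\setminus A_w|=d_{uw}$. Independently draw $\omega_0$ uniformly from $A_r$, and $\omega_1,\omega_2,\dots$ uniformly from $\Omega\setminus A_r$. Let $\xi_v$ be the first term of this sequence that lies in $A_v$, and let $f(v)$ be its color.

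With probability $1-d_{rv}$, we have $\xi_v=\xi_r$, and this point is uniform on $A_r\cap A_v$. With probability $d_{rv}$, the points $\xi_r$ and $\xi_v$ are independent and uniform on $A_r\setminus A_v$ and $A_v\setminus A_r$, respectively. Thus $\xi_v$ exists almost surely and is uniform on $A_v$. So $f$ is a rounding, and it is standard on $rv$.

If $\xi_u\ne\xi_w$, the earlier of the two lies in only one of $A_u$ and $A_w$. Each of the events $\xi_u\notin A_w$ and $\xi_w\notin A_u$ has probability $d_{uw}$. Hence

$$p_{uw}\le2d_{uw}-\Pr[\xi_u\notin A_w\text{ and }\xi_w\notin A_u], \tag{8}$$

which completes the proof. □

We call this the rounding *rooted at $r$*. It can be applied to any set of nodes containing $r$.

### 2.2 A lower bound

We next place the fractional coloring from the example of Kleinberg and Tardos [9] on a weighted subgraph. As usual, $\delta(S)$ is the set of edges with exactly one end in $S$, and $c(F)=\sum_{e\in F}c_e$.

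**Proposition 3.** *Let $U\subseteq V$ have $m\ge3$ nodes. Let $c\ge0$ be supported on the edges inside $U$, with $c(\delta(S))\ge2$ for all $\emptyset\ne S\subsetneq U$. Then $\rho(G,k)\ge2(m-1)/c(E)$ for $k\ge m$, and every discount $s$ satisfies*

$$\sum_{e\in E}c_e(2-s_e)\ge2(m-1).$$

*Proof.* Name $m$ of the colors after the nodes of $U$. For $v\in U$, let $x_v$ be uniform on $U\setminus\{v\}$. Define $x$ arbitrarily elsewhere. Then $d_{uw}=1/(m-1)$ for distinct $u,w\in U$.

A coloring with $f(v)\in U\setminus\{v\}$ for all $v\in U$ is not constant on $U$, so it cuts weight at least 2. Every rounding of $x$ therefore has $\sum_e c_ep_e\ge2$, which gives the inequality for $s$.

Now put $a_{vt}=2$ if $v\in U$ and $x_{vt}=0$, and put $a_{vt}=0$ otherwise. Every coloring costs at least 2, while $(x,1-d)$ costs $c(E)/(m-1)$. □

Taking $c$ to be the incidence vector of a cycle $C$, we obtain

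$$\rho(G,k)\ge2-\frac2{|C|}\ \text{ for } k\ge|C|,\qquad\text{and}\qquad s(C)\le2\ \text{ for every discount } s. \tag{9}$$

## 3 The circumference determines the gap on a series-parallel graph

In this section we show that the cycle inequalities in (9) describe all discounts of a series-parallel graph.

**Theorem 4.** *Let $G$ have no $K_4$ minor. The set of discounts of $G$ is*

$$\{s\in[0,1]^E: s(C)\le2\text{ for every cycle } C\}.$$

*Consequently, $\rho(G,k)=2-2/\ell(G)$ for all $k\ge\ell(G)$.*

A *network* is a graph with two terminals, built recursively as follows. A single edge is a network whose terminals are its ends. The *parallel composition* of two networks identifies their pairs of terminals. The *series composition* identifies one terminal of each and keeps the other two as terminals. We use the following classical fact [7, 8]: if $G$ is 2-connected and has no $K_4$ minor, then for each edge $uw$, the graph $G-uw$ is a network with terminals $u,w$.

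For $s\ge0$, let $L(N)$ be the largest $s$-length of a path between the terminals of a network $N$. It is additive under series composition and takes the maximum under parallel composition. In particular, $L(N)\ge s_e$ for every edge $e$ of $N$.

### 3.1 Rounding a network

**Lemma 5.** *Let $N$ be a network with terminals $u,w$, and let $s\ge0$ satisfy $L(N)\le1$. Every fractional coloring of $N$ has a rounding that satisfies (6) and is standard on $uw$.*

*Proof.* We use induction on the number of edges. For a single edge, use (7).

For a parallel composition, apply the induction hypothesis to both parts. The two roundings are standard on $uw$, so Lemma 1 combines them.

Suppose that $N$ is the series composition of $N_1$, with terminals $u,v$, and $N_2$, with terminals $v,w$. Choose $\alpha_i\ge L(N_i)$ with $\alpha_1+\alpha_2=1$.

If $\alpha_1>0$, apply the induction hypothesis to $N_1$ with the vector $s/\alpha_1$. On $\{u\}\cup V(N_2)$, take the rounding rooted at $u$. These two roundings share only the nodes $u,v$, and both are standard on $uv$. Lemma 1 gives a rounding $f_1$ of $N$ that is standard on $uw$ and satisfies

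$$p_e\le(2-s_e/\alpha_1)\,d_e\ \text{ on } N_1,\qquad p_e\le2d_e\ \text{ on } N_2.$$

If $\alpha_2>0$, construct $f_2$ symmetrically. That is, use the induction hypothesis on $N_2$ with $s/\alpha_2$, and the rounding rooted at $w$ on $\{w\}\cup V(N_1)$.

Use $f_i$ with probability $\alpha_i$. By the symmetry of (7), the mixture is standard on $uw$. If $\alpha_i>0$, an edge of $N_i$ has

$$p_e\le\alpha_i(2-s_e/\alpha_i)\,d_e+(1-\alpha_i)\,2d_e=(2-s_e)\,d_e.$$

If $\alpha_i=0$, then $s$ vanishes on $N_i$, and the bound $p_e\le2d_e$ suffices. □

### 3.2 Decomposing a block into light networks

A *ring* of $G$ is a decomposition into edge-disjoint networks $N_1,\dots,N_m$ with $m\ge2$, joined cyclically at their terminals and otherwise node-disjoint.

**Lemma 6.** *Let $G$ be 2-connected with no $K_4$ minor, and let $s\in[0,1]^E$ satisfy $s(C)\le2$ for every cycle $C$. Then $G$ has a ring with $L(N_i)\le1$ for all $i$ and $\sum_iL(N_i)\le2$.*

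*Proof.* In any ring, longest terminal paths of the networks together form a cycle, so $\sum_iL(N_i)\le2$. Call a network *heavy* if $L>1$. A ring thus has at most one heavy network, and a single edge is never heavy.

Start with the ring consisting of an edge $e$ and $G-e$. Suppose that the current ring has a heavy network, say $N_1$.

If $N_1$ is a series composition, replace it in the ring by its two parts.

Otherwise, $N_1$ is a parallel composition of $N'$ and $N''$, where $L(N')=L(N_1)$. Let $R$ be the series composition of $N_2,\dots,N_m$. Pass to the ring with two members: $N'$, and the parallel composition of $N''$ with $R$. Its unique heavy network is $N'$.

In both cases, the heavy network disappears or has fewer edges than before. The process therefore ends with the required ring. □

*Proof of Theorem 4.* The cycle inequalities are necessary by (9). For sufficiency, Lemma 1 lets us consider one block at a time. A single edge has discount 1, so assume that $G$ is 2-connected. Take the ring of Lemma 6 and put $L_i=L(N_i)$.

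Since $m\ge2$, the vector $(L_1,\dots,L_m)$ lies below a point of $\{q\in[0,1]^m:\sum_iq_i=2\}$. The vertices of this polytope are the incidence vectors of pairs. Hence there is a random pair $I\subseteq\{1,\dots,m\}$ with $\Pr[i\in I]\ge L_i$ for every $i$.

For a pair $I=\{i,j\}$, let $s^I$ equal $s/L_i$ on $N_i$, equal $s/L_j$ on $N_j$, and vanish elsewhere, with $0/0=0$. Regard $G$ as the parallel composition of $N_i$ with the series composition of the remaining networks. Every terminal path of this network has $s^I$-length at most 1. By Lemma 5, $s^I$ is a discount of $G$. Since $s\le\mathbb E[s^I]$, so is $s$.

In particular, the constant vector $2/\ell(G)$ is a discount, so $\rho(G)\le2-2/\ell(G)$. If $G$ has a cycle, (9) gives the matching lower bound for $k\ge\ell(G)$. For a forest, the lower bound 1 holds by definition. □

## 4 The gap stays away from 2 exactly when cycles are bounded

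In this section $G$ is an arbitrary graph.

**Theorem 7.** *Every graph $G$ with $\ell=\ell(G)$ satisfies*

$$2-\frac2\ell\ \le\ \rho(G)\ \le\ 2-9^{-2^{\ell^2}}.$$

*Hence a class of graphs has $\sup\rho(G)<2$ if and only if it has bounded circumference.*

The lower bound follows from (9). For the upper bound, we show that the constant $9^{-2^{\ell^2}}$ is a discount. By Lemma 1 we may assume that $G$ is 2-connected, so $\ell\ge3$.

Briański, Joret, Majewski, Micek, Seweryn and Sharma [3] proved that the treedepth of a 2-connected graph is at most its circumference. That is, there is a rooted tree on $V$, with at most $\ell$ nodes on each root-to-leaf path, such that every edge of $G$ joins a node to one of its ancestors. Fix this tree, and give the root depth 1.

Two distinct nodes are *related* if one is an ancestor of the other. The *level* of a related pair is the depth of the ancestor. Fix a fractional coloring $x$. Call a rounding *$(i,\varepsilon)$-good* if

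- $p_{vw}\le2d_{vw}$ for all related pairs, and
- $p_{vw}\le(2-\varepsilon)d_{vw}$ for all related pairs of level at most $i$.

The rounding rooted at the root of the tree is $(1,1)$-good. The next level may contain arbitrarily many nodes, so we must improve the rounding at all of them simultaneously. We recolor a region around each such node. The region is chosen so that every pair on its boundary already has room to absorb the change.

Put $b=2^{\ell-1}$. Within the subtree of a non-root node, a sequence of distinct nodes in which consecutive nodes are related has fewer than $b$ terms. Indeed, removing the root of a subtree splits such a sequence into at most two pieces, each within the subtree of one child. By induction, a subtree with $j$ levels allows at most $2^j-1$ terms.

**Lemma 8.** *Let $i\ge1$ and $0<\varepsilon\le1$. If $x$ has an $(i,\varepsilon)$-good rounding, then it has an $(i+1,\theta)$-good rounding, where*

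$$\theta=\frac{\varepsilon}{24}\left(\frac{\varepsilon}{9}\right)^{b}.$$

*Proof.* Let $f$ be $(i,\varepsilon)$-good, with cut probabilities $p$. Put $M=8/\varepsilon$, so that $M+1\le9/\varepsilon$.

Consider a node $r$ of depth $i+1$. Let $V_r$ consist of $r$ and its descendants, and let $X_r$ be the set of its proper ancestors. For $v\in V_r$, define

$$h(v)=\min_{u\in X_r}d_{uv}.$$

Then $|h(v)-h(w)|\le d_{vw}$. Call a related pair $v,w\in V_r$ *short* if

$$d_{vw}<M\min\{h(v),h(w)\}.$$

Let $R_r\subseteq V_r$ be the set of nodes reachable from $r$ through short pairs, including $r$. A related pair with $v\in R_r$ and $w\notin R_r$ is a *boundary pair*. For such a pair, $w\in X_r$ or $w\in V_r\setminus R_r$.

*Claim 1. A boundary pair with $v\in R_r$ satisfies $p_{vw}\le(2-\varepsilon/2)d_{vw}$ and $h(v)\le2d_{vw}$.*

*Proof of Claim.* If $w\in X_r$, then the pair has level at most $i$, and $h(v)\le d_{vw}$.

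Otherwise the pair lies in $V_r$ and is not short. Some $u\in X_r$ is then within distance $d_{vw}/M$ of one of $v,w$, and within distance $(1+1/M)d_{vw}$ of the other. This gives $h(v)\le2d_{vw}$. Both $uv$ and $uw$ are related pairs of level at most $i$, so

$$p_{vw}\le p_{uv}+p_{uw}\le(2-\varepsilon)\left(1+\frac2M\right)d_{vw}\le\left(2-\frac\varepsilon2\right)d_{vw}.\qquad\diamondsuit$$

*Claim 2. Every $v\in R_r$ satisfies $d_{rv}\le(9/\varepsilon)^b\,h(v)$.*

*Proof of Claim.* Take a path $v=v_0,v_1,\dots,v_m=r$ of short pairs, with $m<b$. We have $d_{v_jv_{j+1}}\le Mh(v_j)$, and hence $h(v_{j+1})\le(M+1)h(v_j)$. Therefore

$$d_{rv}\le\sum_{j=0}^{m-1}M(M+1)^jh(v)\le(M+1)^b\,h(v).\qquad\diamondsuit$$

We now define a second rounding $f'$. First draw $f$. For each $r$ of depth $i+1$, draw a coloring $g_r$ of $R_r$ from the rounding rooted at $r$, conditioned on $g_r(r)=f(r)$. Since $f(r)$ has distribution $x_r$, the unconditional distribution of $g_r$ is that of the rooted rounding. The sets $R_r$ are disjoint. Let $f'$ equal $g_r$ on each $R_r$ and equal $f$ elsewhere. Then $f'$ is a rounding of $x$. Denote its cut probabilities by $p'$.

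For $v\in R_r$ we have

$$\Pr[f'(v)\ne f(v)]\le\Pr[g_r(v)\ne g_r(r)]+p_{rv}\le3d_{rv}.$$

The outer end $w$ of a boundary pair lies in none of the recolored sets, so $f'(w)=f(w)$. Claims 1 and 2 thus give, for a boundary pair,

$$p'_{vw}\le p_{vw}+6(9/\varepsilon)^b\,d_{vw}. \tag{10}$$

Use $f'$ with probability $\theta$, and $f$ otherwise. There are three kinds of related pairs to check.

1. *Boundary pairs.* By Claim 1 and (10), the cut probability is at most $(2-\varepsilon/2+\varepsilon/4)d_{vw}\le(2-\theta)d_{vw}$.
2. *Pairs inside one $R_r$.* Both $f$ and $f'$ cut the pair with probability at most $2d_{vw}$. Its level is at least $i+1$, with equality only if it contains $r$. In that case $p'_{vw}=d_{vw}$, so the mixture cuts it with probability at most $(2-\theta)d_{vw}$.
3. *Pairs meeting no $R_r$.* The cut probability is unchanged, and the level is not $i+1$. Since $\theta\le\varepsilon$, the required bound holds.

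The mixture is therefore $(i+1,\theta)$-good. □

*Proof of Theorem 7.* Start from $\varepsilon_1=1$ and apply Lemma 8 repeatedly. Since $\varepsilon_i/9\le1/9$ and $b+3\le2^\ell$, we obtain $(i,\varepsilon_i)$-good roundings with

$$\frac{\varepsilon_{i+1}}9=\frac1{24}\left(\frac{\varepsilon_i}9\right)^{b+1}\ge\left(\frac{\varepsilon_i}9\right)^{b+3}\ge\left(\frac{\varepsilon_i}9\right)^{2^\ell}.$$

Hence $\varepsilon_{\ell-1}\ge9^{-2^{\ell^2}}$, independently of $x$ and $k$. Every edge is a related pair of level at most $\ell-1$, so this constant is a discount. □

The two bounds in Theorem 7 are far apart, and we do not determine the best upper bound in terms of $\ell$. The next section shows that it is not of the form $2-\Omega(1/\ell)$.

## 5 The largest gap occurs exactly when there is a fractional tour

Let $n=|V|\ge3$. The *subtour elimination polytope* of $G$ consists of the vectors $c\in\mathbb R^E_{\ge0}$ with

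$$c(\delta(v))=2\ \text{ for } v\in V,\qquad c(\delta(S))\ge2\ \text{ for }\emptyset\ne S\subsetneq V. \tag{11}$$

Choosing the root in Lemma 2 uniformly at random gives the constant discount $2/n$, so $\rho(G)\le2-2/n$. (A random root is used in [1] to bound the sum over all pairs.) In this section we determine when equality holds.

**Theorem 9.** *A graph $G$ with $n\ge3$ nodes has $\rho(G)=2-2/n$ if and only if its subtour elimination polytope is non-empty. In that case, $\rho(G,k)=2-2/n$ for every $k\ge n$.*

We first reduce the problem to finitely many fractional colorings. Let $\Lambda$ be the polytope of vectors $\lambda\ge0$, indexed by the non-empty sets $T\subseteq V$, such that $\sum_{T\ni v}\lambda_T=1$ for every $v$. Using these sets as colors, define $x^\lambda_{vT}=\lambda_T$ if $v\in T$, and $x^\lambda_{vT}=0$ otherwise.

**Lemma 10.** *Suppose that, for every vertex $\lambda$ of $\Lambda$, the fractional coloring $x^\lambda$ has a rounding with $p_e\le\alpha d_e$ for all $e\in E$. Then every fractional coloring, with any number of colors, has such a rounding.*

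*Proof.* Both $x^\lambda$ and its distances $d_{uw}=\sum_{T:\,u\in T,\,w\notin T}\lambda_T$ are linear in $\lambda$. Mixing roundings therefore proves the statement for all $x^\lambda$ with $\lambda\in\Lambda$.

Given any $x$, form the sets $A_v$ of Lemma 2. Let $\Omega_T$ be the set of points that lie in $A_v$ exactly for $v\in T$, and put $\lambda_T=|\Omega_T|$. Then $\lambda\in\Lambda$, and $x^\lambda$ has the same distances as $x$.

Draw a suitable rounding $F$ of $x^\lambda$. Independently, draw a uniform point $\omega_T\in\Omega_T$ for each $T$ with $\lambda_T>0$. Give $v$ the color of $\omega_{F(v)}$. This point is uniform on $A_v$, so we obtain a rounding of $x$. It cuts only edges cut by $F$. □

*Proof of Theorem 9.* A solution of (11) has $c(E)=n$. Proposition 3 with $U=V$ then gives $\rho(G,k)\ge2-2/n$ for $k\ge n$.

Conversely, suppose that $\rho(G)=2-2/n$. Since $\Lambda$ has finitely many vertices, Lemma 10 gives an $x=x^\lambda$ that has no rounding with $p\le\alpha d$ on $E$ for any $\alpha<2-2/n$. We extract a solution of (11) in three steps.

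**Step 1: choosing the weights.** Let $E_+=\{e\in E:d_e>0\}$. This set is non-empty, since otherwise a rooted rounding would cut no edge. Let $\mathcal R$ be the polytope of distributions of roundings of $x$ with $p_e=0$ for $e\in E\setminus E_+$. It contains every rooted rounding, and

$$\min_{\mathcal R}\ \max_{e\in E_+}\ p_e/d_e\ge2-2/n.$$

By the minimax theorem, there is $c\ge0$, supported on $E_+$, such that

$$\sum_ec_ed_e=1,\qquad\sum_ec_ep_e\ge2-\frac2n\quad\text{throughout }\mathcal R. \tag{12}$$

Call $\sum_ec_ep_e$ the *cost* of a rounding. Let $p^r$ denote the cut probabilities of the rounding rooted at $r$, and let $\mu$ be the uniform mixture of the $n$ rooted roundings. Under $\mu$, every edge has $p_e\le(2-2/n)d_e$. By (12), $\mu$ has minimum cost in $\mathcal R$, and this bound is tight whenever $c_e>0$. Consequently,

$$p^r_{uw}=2d_{uw}\qquad\text{whenever } c_{uw}>0\text{ and } r\notin\{u,w\}. \tag{13}$$

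Moreover, each rooted rounding has cost exactly $2-2/n$, since none costs less and this is their average. So every node $r$ meets an edge of positive weight: otherwise (13) would give the rounding rooted at $r$ cost 2.

**Step 2: every color $V\setminus\{v\}$ occurs.** Let $c_{uw}>0$. Since $d_{uw}>0$, there is a set $T$ with $\lambda_T>0$, $u\in T$ and $w\notin T$. We show that $T=V\setminus\{w\}$.

Suppose that $T$ misses another node $r$, and consider the rounding rooted at $r$. The sets

$$Y=A_u\setminus(A_w\cup A_r)\qquad\text{and}\qquad Z=A_w\setminus A_u$$

both have positive measure.

- If $|Z\cap A_r|>0$, the event $\{\omega_0\in Z,\ \omega_1\in Y\}$ has positive probability.
- If $|Z\cap A_r|=0$, then $|A_r\setminus(A_u\cup A_w)|=|A_r\setminus A_u|=|A_u\setminus A_r|>0$. So the event $\{\omega_0\notin A_u\cup A_w,\ \omega_1\in Y,\ \omega_2\in Z\}$ has positive probability.

On either event, $\xi_u\notin A_w$ and $\xi_w\notin A_u$. Thus (8) contradicts (13).

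Write $\bar v$ for the color $V\setminus\{v\}$. Since every node meets an edge of positive weight, $\lambda_{\bar v}>0$ for all $v$. In particular, $E_+=E$, and $\mu$ has minimum cost among all roundings of $x$.

For $v\ne r$, let $g_{v,r}$ be the coloring that gives $v$ the color $\bar r$ and gives all other nodes the color $\bar v$. It cuts exactly $\delta(v)$. The rounding rooted at $r$ produces $g_{v,r}$ when $\omega_0$ has color $\bar v$ and $\omega_1\in\{\bar r\}\times[0,\lambda_{\bar r})$. Thus every $g_{v,r}$ has positive probability under $\mu$.

**Step 3: every node defines a minimum cut.** Fix distinct nodes $w,r$ and a set $\emptyset\ne S\subsetneq V$. Choose $u_1\in S$ and $u_2\notin S$. Let $g$ give the color $\bar u_2$ to $S$ and the color $\bar u_1$ to $V\setminus S$.

Write $g(v)=\overline{\varphi(v)}$ and $g_{w,r}(v)=\overline{\psi(v)}$. Then $\varphi(v)\ne v$ and $\psi(v)\ne v$ for all $v$. Consider the two lists of colorings

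$$\Big(g_{w,r};\ g_{v,\varphi(v)}\text{ for } v\in V\Big)\qquad\text{and}\qquad\Big(g;\ g_{v,\psi(v)}\text{ for } v\in V\Big).$$

At each node $u$, both lists use the same multiset of colors: $\overline{\varphi(u)}$, $\overline{\psi(u)}$, and $\bar v$ for each $v\ne u$.

In $\mu$, move a sufficiently small probability $\eta>0$ from each entry of the first list to the corresponding entry of the second. By Step 2 this is possible, and the result is again a rounding of $x$. Its cost differs from that of $\mu$ by

$$\eta\,\big(c(\delta(S))-c(\delta(w))\big).$$

By minimality, $c(\delta(S))\ge c(\delta(w))$ for all $S$ and $w$. Taking $S$ to be a single node shows that all weighted degrees are equal. They are positive, so a multiple of $c$ satisfies (11). □

Theorem 9 shows that (5) fails at treewidth three. Join two triangles by three disjoint paths of length two. The resulting graph is planar, has treewidth three, and has nine nodes. A cycle uses either none or two of the three paths, and the circumference is 8. Weight $1/2$ on the triangle edges and weight 1 on the path edges solve (11). Hence the gap is $16/9$, whereas (5) would give $7/4$.

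The discrepancy can be larger. On a 3-connected cubic graph, the constant vector $2/3$ solves (11), so the gap is $2-2/n$. Bondy and Simonovits [2] constructed infinitely many such graphs with circumference $O(n^{\log_98})$. For these graphs,

$$2-\rho(G)=O\big(\ell(G)^{-\log_89}\big)=o\big(1/\ell(G)\big).$$
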